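# Faster Optimal Multiple Description and Multiresolution Scalar Quantizer Design, with an ETH-Tight Exponent at Equal Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— Effros's algorithm designs globally optimal fixed-rate multiple description and multiresolution scalar quantizers for squared error in time $O(N^K)$, where $N$ is the alphabet size and $K$ is the number of index tuples. We give an algorithm whose exponent is linear in the number of side codewords and only logarithmic in $K$. For a fixed number $M\ge2$ of descriptions or resolutions, each of rate $R$, the exponent falls from $2^{MR}$ to $O(R\,2^{(M-1)R})$. Assuming the Exponential Time Hypothesis (ETH) and $R\ge2$, we prove that this exponent is optimal up to a factor depending only on $M$, in the worst case over sources and reception probabilities.**

## I. Introduction

A multiple description quantizer sends $M$ indices, of rates $R_1,\dots,R_M$, for each source symbol, and the decoder works from whichever indices arrive. In a multiresolution quantizer, the indices that arrive always form a prefix. We consider exact minimization of the expected squared error for a real source with $N$ symbols. Write $K_m=2^{R_m}$ and $K=\prod_m K_m$.

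Most earlier design methods are of two kinds. Descent methods [2], [3], [4] reach a local optimum. Dynamic programming methods [5], [6], [7] find the best code whose codecells are all intervals, and [8] gives conditions under which a local optimum in that class is global. The interval restriction can exclude every optimal code [5].

Effros [1] removed the restriction by searching all codes whose finest partition consists of intervals. Her Theorem 3 gives time $O(N^K+2^M(NK)^{K-1})$ for multiple description design and $O(N^K+M(NK)^{K-1})$ for multiresolution design. We know of no later improvement and of no earlier lower bound on the exponent.

Call a codeword a *side codeword* if it is used when some but not all descriptions arrive, and let $L$ be the number of side codewords. Let $\rho=\min_mR_m$ for multiple description codes and $\rho=R_M$ for multiresolution codes. Theorem 1 finds an optimal code in $O(N^{4\rho L})$ arithmetic operations, with a constant that depends on the rates. The exponents compare as follows.

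| Code | Exponent in [1] | New exponent, at most |
|---|---|---|
| Two descriptions | $K_1K_2$ | $4(K_1+K_2)\min(R_1,R_2)$ |
| Two resolutions | $K_1K_2$ | $4K_1R_2$ |
| $M$ resolutions | $K_1\cdots K_M$ | $8K_1\cdots K_{M-1}R_M$ |

A sharper form of the bound has exponent below $K-1$ whenever $K>4L+4$. In the remaining cases we obtain only the elementary bound $O(N^{K-1})$.

Theorem 2 shows that, under ETH and for $\rho\ge2$, the worst-case exponent is $\Omega(K2^{-\rho}\rho^2/\log K)$. For fixed $M$, the two theorems agree up to a constant factor whenever $\rho$ is at least a fixed fraction of the total rate. For example, the best exponent for two-resolution design at rates $(1,R)$ is $\Theta(R)$ under ETH, while the exponent in [1] is $2^{R+1}$.

The algorithm treats the side codewords as the parameters of a shortest path problem. It uses Gusfield's doubling argument [9], extended to several parameters in [10], [11], together with round-by-round counting of sign patterns as in Mulmuley [12]. Enumeration over a parameter space has been used for nonconvex path objectives [13] and for clustering [14]. The lower bound adapts the threefold recursion of Carstensen [15] and Mulmuley and Shah [16] (see also [10]), and uses routing in the manner of [17], [18]. Its main task is to realize these structures with nothing but squared error on a line.

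## II. Preliminaries

The source has symbols $x_1<\dots<x_N$ with probabilities $p(x_n)>0$. The rates are positive integers, $M\ge2$, and logarithms are to base 2. For a set $C$ of symbols, let $p(C)$ be its weight, $\mu(C)$ its centroid, and $d(C)=\sum_{x\in C}p(x)(x-\mu(C))^2$, with $d(\emptyset)=0$. For nonempty $C$ and every real $z$,

$$d(C)=\sum_{x\in C}p(x)(x-z)^2-\frac1{p(C)}\Big(\sum_{x\in C}p(x)(x-z)\Big)^2. \tag{1}$$

### A. Multiple Description Scalar Quantizers

An encoder $\alpha$ maps symbols to $\mathcal I=\prod_m\{0,\dots,K_m-1\}$. For a pattern $b\in\{0,1\}^M$ and $r\in\mathcal I$, let $r_b=(r_m:b_m=1)$. Decoder $\beta_b$ maps $r_b$ to a real codeword. Given a distribution $q$ on patterns, an optimal code minimizes

$$J(\alpha,\beta)=\sum_bq(b)\sum_np(x_n)\big(x_n-\beta_b(\alpha(x_n)_b)\big)^2 .$$

The symbols that share a value of $\alpha(x)_b$ form a codecell. By (1), the best codeword for a codecell is its centroid. A design algorithm therefore outputs the list $\alpha(x_1),\dots,\alpha(x_N)$. Pattern $0^M$ contributes a constant, which we drop.

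The set $\mathcal B$ of *side patterns* consists of all $b\ne0^M,1^M$. Here

$$L=\prod_m(K_m+1)-K-1,\qquad \rho=\min_mR_m.$$

### B. Multiresolution Scalar Quantizers

In this case $q$ is supported on the patterns $1^m0^{M-m}$, $1\le m\le M$, and $\mathcal B$ consists of those with $m<M$. Here

$$L=\sum_{m=1}^{M-1}K_1\cdots K_m,\qquad\rho=R_M.$$

For both types of code, put $B=2^\rho$ and $A=K/B$. Then $A\le L<2A$ for multiresolution codes, and $A\le L\le(2^M-2)A$ for multiple description codes.

### C. Computational Background

In running times and error terms, $O(\cdot)$ may hide constants that depend on the rate vector. We use two known results.

*Fact 1 ([19, Chapters 7 and 13]):* Fix $L$. Given $s$ polynomials of degree at most 2 in $L$ real variables, the vector of their signs takes $O(s^L)$ values on $\mathbb R^L$. These values can be listed with $O(s^{L+1})$ arithmetic operations and comparisons. If the coefficients are $\tau$-bit integers, all intermediate numbers have $O(\tau)$ bits.

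ETH [20] asserts that, for some $\delta_0>0$, 3-SAT on $\nu$ variables has no $O(2^{\delta_0\nu})$-time algorithm.

*Fact 2 ([18, Theorem 3.1]):* Under ETH there is a $\delta>0$ such that 3-coloring of $\nu$-vertex graphs of maximum degree 4 cannot be decided in time $O(2^{\delta\nu})$.

## III. Codecell Convexity and Side Codewords

### A. The Finest Codecells Can Be Taken Convex

We start from the same structural result as [1], and recall its proof.

*Lemma 1 ([5, Theorem 6], [1, Theorem 2]):* Some optimal encoder has the following form. There are an ordering $\pi=(r^1,\dots,r^K)$ of $\mathcal I$ and integer cuts $0=t_0\le\dots\le t_K=N$ such that $\alpha(x_n)=r^k$ for $t_{k-1}<n\le t_k$.

*Proof:* Keep the decoders of an optimal code. Give each $x$ an index of least expected distortion, breaking ties by a fixed order. This does not increase $J$. The distortions of two indices differ by an affine function of $x$. The set of points that receive a given index is thus an intersection of convex subsets of the line. ■

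### B. Fixed Side Codewords Leave a Shortest Path Problem

Fix $\pi$, and collect the side codewords $\theta_{b,r_b}$ in a vector $\theta\in\mathbb R^L$. For $0\le s\le t\le N$, let

$$w_k(s,t;\theta)=q(1^M)\,d(\{x_{s+1},\dots,x_t\})+\sum_{b\in\mathcal B}q(b)\sum_{s<n\le t}p(x_n)\big(x_n-\theta_{b,r^k_b}\big)^2 .$$

This is a polynomial of degree at most 2 in $\theta$. Its coefficients follow in $O(1)$ operations from the prefix sums of $p(x_n)$, $p(x_n)x_n$ and $p(x_n)x_n^2$. For a sequence $\mathbf t$ of cuts, put

$$F_\pi(\mathbf t;\theta)=\sum_{k=1}^Kw_k(t_{k-1},t_k;\theta).$$

With its best decoders, the encoder $(\pi,\mathbf t)$ has distortion $\min_\theta F_\pi(\mathbf t;\theta)$. The $K$ codewords of pattern $1^M$ do not appear as parameters, because each is determined by two consecutive cuts.

*Lemma 2:* Let $(\pi,\mathbf t^\star)$ be optimal, with optimal side codewords $\theta^\star$. If $F_\pi(\mathbf t;\theta^\star)\le F_\pi(\mathbf t^\star;\theta^\star)$, then $(\pi,\mathbf t)$ is optimal.

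*Proof:* Its distortion is $\min_\theta F_\pi(\mathbf t;\theta)\le F_\pi(\mathbf t;\theta^\star)\le F_\pi(\mathbf t^\star;\theta^\star)$. ■

## IV. Optimal Code Design

By Lemma 2, it suffices to compute a shortest path at the unknown point $\theta^\star$. We arrange that computation in a few rounds of comparisons, and follow every outcome of each round that some $\theta$ can produce.

Fix a depth $j$ with $1\le j\le\log K$. The outer loop runs over all orderings $\pi$ and all nondecreasing choices of the cuts $t_k$ with $2^j\mid k$.

For $0\le i\le j$, divide $\{1,\dots,K\}$ into consecutive *level-$i$ blocks* of length $2^i$. A *path from $s$ to $t$* in the block $\{k+1,\dots,k+2^i\}$ is a sequence $s=t_k\le\dots\le t_{k+2^i}=t$. Its cost is the sum of the corresponding polynomials $w_{k+1},\dots,w_{k+2^i}$.

For $i<j$, a *level-$i$ table* stores one path, with its cost, for each level-$i$ block and each pair $s\le t$. A level-$j$ table stores one path for each block, between the endpoints chosen by the outer loop. There is exactly one level-0 table.

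Round $i$, for $i=1,\dots,j$, processes each level-$(i-1)$ table as follows.

1. For each level-$i$ entry, with endpoints $s$ and $t$, form one candidate for each integer $u\in[s,t]$. The candidate joins the stored path from $s$ to $u$ in the left half of the block to the stored path from $u$ to $t$ in the right half.
2. Form the difference of the costs of every two candidates for the same entry. Apply Fact 1 once to the differences of all entries together.
3. For each sign vector obtained, create a level-$i$ table. In each entry, select the first candidate that the signs show to be cheapest.

Each level-$j$ table specifies an encoder. The algorithm computes its distortion with centroid decoders, which takes $O(1)$ operations from the prefix sums, and returns the best encoder found. Depth $j=0$ means that the outer loop chooses every cut.

*Theorem 1:* For every source and every $q$, the algorithm returns a globally optimal fixed-rate multiple description or multiresolution scalar quantizer for squared error. At depth $j$ it uses $O(N^{E_j})$ arithmetic operations and comparisons, where

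$$E_0=K-1,\qquad E_j=K2^{-j}+(4j-2)L+1\quad(1\le j\le\log K).$$

In particular, $O(N^{4\rho L})$ operations suffice. On rational input of total length $S$ bits, all numbers used have $O(S)$ bits.

*Proof:* The case $j=0$ follows from Lemma 1, so let $j\ge1$. Take an optimal $(\pi,\mathbf t^\star)$ with optimal side codewords $\theta^\star$, and consider the pass of the outer loop that agrees with it. Call a table *good* if every stored path has least cost at $\theta^\star$ among the paths with the same block and endpoints.

The level-0 table is good. Suppose that a level-$(i-1)$ table is good. Every path in a level-$i$ block has some middle cut $u$, and at $\theta^\star$ it costs at least as much as the candidate for $u$. Step 2 lists the sign vector attained at $\theta^\star$, and the table created from that vector is therefore good. By induction, some level-$j$ table is good. Its cuts $\mathbf t$ satisfy $F_\pi(\mathbf t;\theta^\star)\le F_\pi(\mathbf t^\star;\theta^\star)$, so its encoder is optimal by Lemma 2.

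Now count the operations in one pass. In a round $i<j$, each table gives $O(N^2)$ entries and $O(N^4)$ differences. By Fact 1 it produces $O(N^{4L})$ new tables in $O(N^{4L+4})$ operations, including the work of writing them. Hence $O(N^{4L(j-1)})$ tables reach round $j$, and the earlier rounds take $O(N^{4L(j-1)+4})$ operations.

In round $j$, each table gives $O(1)$ entries and $O(N^2)$ differences, and so takes $O(N^{2L+2})$ operations. One pass therefore takes $O(N^{(4j-2)L+2})$ operations. There are $O(K!\,N^{K2^{-j}-1})$ passes, which gives $E_j$. Since $1\le A\le L$,

$$E_\rho=A+(4\rho-2)L+1\le4\rho L.$$

Finally, each difference is a signed sum of at most $2K$ of the polynomials $w_k$. After its denominators are cleared, its coefficients have $O(S)$ bits, and the last part of Fact 1 applies. ■

*Example 1:* For two resolutions at rates $(1,10)$, the exponent in [1] is $2048$, while $E_7=69$. For two descriptions at rates $(8,8)$, the exponent in [1] is $65536$, while $E_5=11265$. In general, $E_1<K-1$ exactly when $K>4L+4$. This covers two resolutions with $R_2\ge3$, and two descriptions of equal rate $R\ge4$. □

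## V. Limits on Optimal Code Design

Choose a description of rate $\rho$, taking the last one in the multiresolution case. Throughout this section, $q$ gives probability $1/2$ to receiving all descriptions and probability $1/2$ to receiving all but the chosen one.

An encoder is then a partition of the alphabet into at most $A$ *coarse* cells, each divided into at most $B$ *fine* cells. Up to a factor of 2, its cost is the sum of $d(C)$ over all coarse and fine cells. We use unnormalized weights in place of probabilities, which does not change the optimal encoders.

### A. Quantizer Design Contains Chain Programs

A *chain program* asks for the minimum over $a\in\{0,\dots,H\}^T$ of

$$\Psi(a)=\sum_{t=1}^Tg_t(a_t)-\sum_{t=1}^{T-1}c_ta_ta_{t+1}-\sum_{i=1}^k\Big(\sum_{t\in T_i}e_ta_t\Big)^2. \tag{2}$$

Here each $g_t$ is a convex sequence given by a table, each $c_t\ge0$, and the sets $T_1,\dots,T_k$ are disjoint with union $\{1,\dots,T\}$. The program *fits* if

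$$2k\le A,\qquad |T_i|\le B-1\ \text{ for all }i,\qquad 3T<A(B-1).$$

In the construction below, the locations of light symbols produce the terms $g_t$. The fine centroids produce the products $a_ta_{t+1}$, and the coarse centroids produce the squares.

*Lemma 3:* Consider a chain program that fits, in which $H$ and all $g_t(y)$, $c_t$, $e_t$ are integers of absolute value at most $U\ge2$. In time $H(\log U)^{O(1)}$ one can construct a source with $N=AB+3TH$ symbols, and rationals $J_2$ and $\zeta>0$, such that the optimal cost $J^\star$ satisfies

$$\big|\zeta^{-2}(J^\star-J_2)-\min\Psi\big|\le\tfrac14 .$$

All these numbers have $O(\log U)$ bits over a common denominator.

*Proof:* We use two parameters, $\epsilon$ and $\zeta$. The symbol $O_1(\cdot)$ hides a factor $U^{O(1)}$, and $O_2(\cdot)$ hides a factor $(U/\epsilon)^{O(1)}$. We choose first $1/\epsilon$ and then $1/\zeta$ to be sufficiently large constant powers of $U$.

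*Step 1: the base source.* Choose labels $\ell_j\in\{1,\dots,A\}$ for $0\le j<A(B-1)$, using each label exactly $B-1$ times. For $t\in T_i$, require

$$(\ell_{3t-2},\ell_{3t-1})=\begin{cases}(2i-1,2i)&\text{if }e_t\ge0,\\(2i,2i-1)&\text{if }e_t<0.\end{cases}$$

This is possible because the program fits. The base source has $AB$ symbols:

- *anchors* $i\epsilon^3$ of weight $2\epsilon^{-8}$, for $1\le i\le A$;
- *pegs* $z_j=1+2j\epsilon$ of weight $\ell_j$, for $0\le j<A(B-1)$.

In the *reference code*, coarse cell $i$ consists of anchor $i$ and the pegs with label $i$, and all fine cells are singletons. Let $J_0=O(1)$ be its cost. We claim that every other pair of partitions of the base source costs at least $J_0+\epsilon^3$.

Two anchors in one coarse cell cost at least $\epsilon^{-2}$. We may therefore assume that each coarse cell holds exactly one anchor. Suppose that peg $j$ lies with anchor $i_j$. Applying (1) with $z$ equal to the anchor shows that the coarse cost is

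$$\sum_j\ell_jz_j^2-2\epsilon^3\sum_j\ell_ji_j+O(\epsilon^4),$$

which is $J_0+O(\epsilon^3)$. A fine cell with two symbols adds at least $2\epsilon^2$, and the claim follows in that case. Otherwise each coarse cell has exactly $B-1$ pegs, so $(i_j)$ is a rearrangement of $(\ell_j)$. The cost is then $J_0+\epsilon^3\sum_j(\ell_j-i_j)^2+O(\epsilon^4)$. The sum is at least 2 unless $i_j=\ell_j$ for all $j$. This proves the claim.

*Step 2: a quadratic polynomial.* Reference coarse cell $i$ has centroid $\mu_i=O(\epsilon^3)$ and weight $W_i=2\epsilon^{-8}+O(1)$. With the reference codewords, giving $x$ the index of peg $j$ costs

$$f_j(x)=(x-z_j)^2+(x-\mu_{\ell_j})^2$$

per unit weight. For $1\le j\le3T$, define $\kappa_j$ and $\tau_j$ by $f_{j-1}(x)-f_j(x)=\kappa_j(x-\tau_j)$. Then

$$\kappa_j=4\epsilon+O(\epsilon^3),\qquad\tau_j=z_j-\epsilon+O(\epsilon^2).$$

We will place $H$ light symbols of weight $\zeta s_j$ near $\tau_j$. With $c_T=0$, the scales are

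$$s_{3t-2}=\frac1\epsilon,\qquad s_{3t-1}=\frac{|e_t|+\epsilon}{\epsilon^4},\qquad s_{3t}=\frac{\ell_{3t}(c_t+\epsilon)}{2\epsilon}.$$

Let $u_j\in\{0,\dots,H\}$ be the number of these symbols that join peg $j-1$, with the rest joining peg $j$. Define

$$Q(u)=\sum_C\frac1{p(C)}\Big(\sum_{j=1}^{3T}s_j\big(\tau_j-\mu(C)\big)\big(u_j[z_{j-1}\in C]+(H-u_j)[z_j\in C]\big)\Big)^2,$$

where $C$ runs over the coarse and fine reference cells and $[\cdot]$ denotes an indicator. Expanding gives

$$\begin{aligned}Q(u)={}&Q(0)+\sum_j(\lambda_ju_j+\xi_ju_j^2)+\sum_{j<3T}\chi_ju_ju_{j+1}\\&+\sum_{i=1}^A\frac1{W_i}\Big(\sum_j\big([\ell_{j-1}=i]-[\ell_j=i]\big)s_j(\tau_j-\mu_i)u_j\Big)^2 .\end{aligned}\tag{3}$$

The $\lambda_j$ collect all linear terms. The coefficients $\xi_j>0$ and

$$\chi_j=\frac{2s_js_{j+1}(z_j-\tau_j)(\tau_{j+1}-z_j)}{\ell_j}=\frac{2\epsilon^2s_js_{j+1}}{\ell_j}\,(1+O(\epsilon))$$

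come from the fine cells. Thus $\chi_{3t}=c_t+O_1(\epsilon)$, while $\chi_j=\Omega(1/\epsilon)$ when $3\nmid j$.

In the second line of (3), the inner sums for cells $2i-1$ and $2i$, with $i\le k$, are

$$\pm\epsilon^{-4}\Big(\sum_{t\in T_i}e_tu_{3t-1}+O_1(\epsilon)\Big).$$

Those for the remaining cells are $O_1(1/\epsilon)$. The second line therefore equals $\sum_{i\le k}(\sum_{t\in T_i}e_tu_{3t-1})^2+O_1(\epsilon)$.

Put $\hat\chi_j=\chi_j$ if $3\nmid j$, and $\hat\chi_j=0$ if $3\mid j$. Put $\hat g_{3t-1}=g_t$, and $\hat g_j=0$ for the other $j$. The sequences

$$G_j(y)=\hat g_j(y)+\lambda_jy+\big(\xi_j+\tfrac12\hat\chi_{j-1}+\tfrac12\hat\chi_j\big)y^2$$

are strictly convex. The function $\Phi(u)=\sum_jG_j(u_j)-Q(u)+Q(0)$ satisfies

$$\begin{aligned}\Phi(u)={}&\tfrac12\sum_{3\nmid j}\chi_j(u_j-u_{j+1})^2+\sum_tg_t(u_{3t-1})-\sum_{t<T}c_tu_{3t}u_{3t+1}\\&-\sum_i\Big(\sum_{t\in T_i}e_tu_{3t-1}\Big)^2+O_1(\epsilon).\end{aligned}$$

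The first sum is $\Omega(1/\epsilon)$ unless $u_{3t-2}=u_{3t-1}=u_{3t}$ for every $t$, and the other terms are $O_1(1)$. When these equalities hold, $\Phi$ agrees with $\Psi$ up to $O_1(\epsilon)$. Hence

$$|\min\Phi-\min\Psi|\le\tfrac18. \tag{4}$$

*Step 3: the full source.* For $1\le j\le3T$ and $1\le y\le H$, add the symbol

$$x_{j,y}=\tau_j+\zeta\,\frac{G_j(y)-G_j(y-1)}{\kappa_js_j}$$

with weight $\zeta s_j$. These symbols are distinct, and $x_{j,y}=\tau_j+O_2(\zeta)$. Sending every $x_{j,y}$ to peg $j$ and using the reference codewords costs

$$J_1=J_0+\sum_{j,y}\zeta s_jf_j(x_{j,y})=J_0+O_2(\zeta).$$

Consider an optimal code. Deleting symbols cannot increase its cost, so by Step 1 it induces the reference partitions on the base source. All $AB$ indices are then occupied by base symbols, and every codeword is within $O_2(\zeta)$ of its reference value.

Per unit weight, the coarse distortion of $x=x_{j,y}$ is $x^2+O(\epsilon^3)$ under every index. Its fine distortion is $\epsilon^2+O(\epsilon^3)$ under the indices of pegs $j-1$ and $j$, and at least $9\epsilon^2-O(\epsilon^3)$ under all others. An optimal code gives each symbol a cheapest index, so $x_{j,y}$ joins peg $j-1$ or peg $j$.

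For any code of this form, let $Y_j$ be the set of $y$ for which $x_{j,y}$ joins peg $j-1$, and let $u_j=|Y_j|$. With the reference codewords, its cost is exactly

$$J_1+\zeta^2\sum_j\sum_{y\in Y_j}\big(G_j(y)-G_j(y-1)\big).$$

By convexity, the inner sum is at least $G_j(u_j)-G_j(0)$, with equality for $Y_j=\{1,\dots,u_j\}$.

The base symbols of each cell have zero first moment about its reference codeword. By (1), moving the codewords to the new centroids therefore lowers the cost by $\zeta^2Q(u)+O_2(\zeta^3)$. With $J_2=J_1-\zeta^2\big(Q(0)+\sum_jG_j(0)\big)$, we obtain

$$J^\star=J_2+\zeta^2\min\Phi+O_2(\zeta^3).$$

Together with (4), this gives the stated inequality.

Apart from the integer tables $g_t$, the construction uses $O(1)$ coefficients. Each arises from $O(1)$ operations on $O(\log U)$-bit numbers. The claims on time and precision follow. ■

### B. Coloring Reduces to Sparse Constraint Systems

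A *constraint system* has $V$ variables, each with $n$ possible values. A constraint names two distinct variables and lists their allowed pairs of values. The next lemma is a routing argument of the type in [17], [18]. We prove the form that we need.

*Lemma 4:* Fix integers $h,m\ge1$, and let $V=2^h$ and $D=\lceil h/m\rceil$. A $\nu$-vertex graph of maximum degree 4 can be converted, in time $n^2\nu^{O(1)}$, to a constraint system with $V$ variables and $n=O(2^{11D\nu/V})$ that is satisfiable exactly when the graph is 3-colorable. Every variable lies in at least one and at most $2^{m+2}-4$ constraints.

*Proof:* The variables are the $h$-bit strings. Two distinct strings share a constraint if one arises from the other by deleting $i\le\min(m,h)$ leading bits and appending $i$ bits. The bounds on the number of constraints follow.

Give each graph vertex $w$ a string $\phi(w)$, and orient the edges arbitrarily. The *route* of an edge $(w,w')$ consists of the $h$-bit windows of the concatenation $\phi(w)\phi(w')$ at offsets $\min(im,h)$, $0\le i\le D$. Consecutive windows are equal or share a constraint. Let $Z_v$ count the occurrences of the string $v$ in all routes.

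If the $\phi(w)$ are independent and uniform, every window is uniform. There are at most $2\nu$ edges, so $\mathbb EZ_v\le4D\nu/V$. Disjoint edges have independent routes, so $\sum_v(Z_v-\mathbb EZ_v)^2$ has expectation $O(\nu)$. This sum expands into $O(\nu^2)$ terms, each depending on at most four of the $\phi(w)$. The method of conditional expectations therefore finds, in polynomial time, a map $\phi$ with $Z_v\le4D\nu/V+O(\sqrt\nu)$ for every $v$.

The values of variable $v$ are the proper 3-colorings of the subgraph formed by the edges whose routes contain $v$. There are at most $6^{Z_v}=O(2^{11D\nu/V})$ of them. Each constraint requires its two colorings to agree on their common vertices. Pad the domains to a common size $n\ge2$ with values that no constraint allows.

A proper coloring of the graph satisfies the system. Conversely, every variable that colors $w$ is joined to $\phi(w)$ by part of a route, all of whose variables color $w$. A satisfying assignment thus gives each non-isolated vertex a single color, and these colors are proper on every edge. ■

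### C. One Square Can Carry Many Variables

Each square in (2) uses two coarse codewords. We now make a single square keep $\Theta(\rho)$ variables consistent along the chain.

*Lemma 5:* Suppose that $\rho\ge14$, or that $\rho\ge2$ and $A\ge32$. Then $h$ and $m$ can be chosen in Lemma 4 so that

$$\frac VD\ge\frac{A\rho^2}{3000\log K} \tag{5}$$

and the following holds. Each resulting constraint system can be converted, in time $n^3(\log n)^{O(1)}$, to a chain program that fits, with $H=\Theta(n^3)$ and integer data bounded by $n^{O(1)}$. Its minimum is 0 if the system is satisfiable, and at least 1 otherwise.

*Proof:* We begin with two preparations.

First we encode values by a standard Sidon set. Give the $Vn$ variable–value pairs distinct names $y\in\{1,\dots,Vn\}$, and represent $y$ by $y+2Vny^2$. For distinct names $y$ and $y'$, the sum of the representatives determines $y+y'$ and $y^2+y'^2$, and hence $\{y,y'\}$. Let $S_v$ be the set of representatives for variable $v$. For a constraint $f=\{u,v\}$, let $S_f$ be the set of sums of its allowed pairs. The system is satisfiable exactly when there are $d_v\in S_v$ with $d_u+d_v\in S_f$ for every $f=\{u,v\}$. Set $H=3V(Vn)^3$, which bounds every sum of at most $V$ representatives.

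Second, it suffices to construct a nonnegative function $\Psi_0$ of the form (2) that has a zero exactly when the system is satisfiable. Its data may be rational, with magnitudes and a common denominator bounded by $n^{O(1)}$, and an unknown may occur in two squares. To separate the occurrences, *split* the unknown into consecutive copies $a$ and $a'$, one for each square. The first copy keeps the one-variable term and the product with the predecessor, and the second takes the product with the successor. Add $\Lambda(a-a')^2$ for each split, where the integer $\Lambda=n^{O(1)}$ exceeds the largest absolute value of the function without these added terms. This preserves convexity, nonnegativity and the existence of a zero. Multiplying by the square of the common denominator then makes the data integral.

*Case 1: $\rho\ge14$.* Let $m=\lfloor(\rho-4)/5\rfloor$ and $k=A/2$, and let $V$ be the largest power of two not exceeding $km$. Then $m\ge\max(2,\rho/12)$, $V>Am/4$ and $D\le2(\log K)/m$, which gives (5). Number the variables $1,\dots,V$, and divide them into groups $\mathcal G_1,\dots,\mathcal G_k$ of size at most $m$.

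For each constraint $f$, let $I_f$ be the union of the groups of its two variables. Create a list of unknowns $a_{f,\sigma}$, $\sigma\in\{0,1,2\}^{I_f}$. Order the list as a ternary counter in which smaller variables index less significant digits. The chain is the concatenation of these lists. We omit $f$ from the subscript when it is clear.

Between consecutive strings of a list, one digit $w$ increases by one and all lower digits change from 2 to 0. Exactly one of the two strings has digit $w$ equal to 1. Call that string $\sigma$ and the other $\tau$. We say that $(\sigma,\tau)$ is a *step with label $w$* and *value* $a_\sigma-a_\tau$.

Every label occurs, since every variable lies in a constraint. Over the steps with label $w$ in all lists, let $\Delta_w$ be the mean value and $\Gamma_w$ the mean squared value. Put $\mathrm{Var}_w=\Gamma_w-\Delta_w^2$. The values are integers and there are $O(1)$ steps, so $\mathrm{Var}_w$ is either 0 or $\Omega(1)$.

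Write $u\prec w$ if $u<w$ and the two variables lie in one group. Let $\sigma^u$ denote $\sigma$ with digit $u$ set to 1. For $u\prec w$, let $\Pi_{uw}$ be the mean, over all steps $(\sigma,\tau)$ with label $w$, of

$$a_{\sigma^u}^2-a_\sigma^2-a_{\tau^u}^2+a_\tau^2 .$$

This is a sum of one-variable terms. Its key property is

$$\mathrm{Var}_1=\dots=\mathrm{Var}_u=0\quad\Longrightarrow\quad\Pi_{uw}=2\Delta_u\Delta_w. \tag{6}$$

To prove (6), note that the strings that agree with $\sigma$ above digit $u$ are consecutive, and are joined by steps with labels at most $u$. Under the hypothesis, $a_\omega-\sum_{v\le u:\,\omega_v=1}\Delta_v$ is constant over these strings $\omega$. Since $\sigma_u\ne1$, it follows that $a_{\sigma^u}=a_\sigma+\Delta_u$. In the same way, $a_{\tau^u}=a_\tau+\Delta_u$. The expression being averaged is therefore $2\Delta_u(a_\sigma-a_\tau)$, which proves (6).

Identify each subset of $I_f$ with its indicator string. Let $P(a)$ count the violations, over all constraints $f=\{u,v\}$, of the conditions

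$$a_{f,\emptyset}=0,\qquad a_{f,\{u\}}\in S_u,\qquad a_{f,\{v\}}\in S_v,\qquad a_{f,\{u,v\}}\in S_f.$$

Let $\eta=1/(C_0H^2)$, where $C_0$ is a sufficiently large integer depending only on the rates. Define

$$\Psi_0=\sum_w\eta^{2w}\Gamma_w+\sum_{u\prec w}\eta^{u+w}\Pi_{uw}+\eta^{2V+1}P-\sum_{i=1}^k\Big(\sum_{w\in\mathcal G_i}\eta^w\Delta_w\Big)^2. \tag{7}$$

Expanding the squares gives

$$\Psi_0=\sum_w\eta^{2w}\,\mathrm{Var}_w+\sum_{u\prec w}\eta^{u+w}(\Pi_{uw}-2\Delta_u\Delta_w)+\eta^{2V+1}P. \tag{8}$$

Suppose that some variance is nonzero, and let $v$ be the least such label. By (6), the terms of the second sum in (8) with $u<v$ vanish. The remaining terms of that sum are $O(H^2\eta^{2v+1})$, while the first sum is $\Omega(\eta^{2v})$. Hence $\Psi_0>0$.

If all variances vanish, then $\Psi_0=\eta^{2V+1}P\ge0$. If also $P=0$, then $a_\sigma=\sum_{w:\sigma_w=1}\Delta_w$ throughout, and $d_w=\Delta_w$ satisfies the system. Conversely, given a solution $(d_w)$, the choice $a_\sigma=\sum_{w:\sigma_w=1}d_w$ makes all variances and $P$ vanish. Thus $\Psi_0$ is nonnegative, and it has a zero exactly when the system is satisfiable.

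We next check that (7) has the form (2). Outside the last sum, products of distinct unknowns occur only in the $\Gamma_w$. They involve consecutive unknowns and have negative coefficients.

Each unknown of list $f$ belongs to a step with label $w_0=\min I_f$. The first sum in (7) therefore gives it a quadratic term with coefficient $\Omega(\eta^{2w_0})$. Its terms from the second and third parts of (7) have second differences $O(\eta^{2w_0+1})$. So every one-variable term is convex.

Finally, split every unknown of the list for $f=\{u,v\}$. Assign one copy to the square for the group of $u$ and the other to the square for the group of $v$, giving the second copy coefficient zero if the groups coincide. A list has at most $9^m$ unknowns before splitting. Since $m\le(16/9)^m$,

$$|T_i|\le m\,2^{m+2}\,9^m\le2^{5m+2}\le B/4.$$

Also $3T\le3AB/8<A(B-1)$, so the program fits.

*Case 2: $2\le\rho\le13$ and $A\ge32$.* Let $m=1$ and $V=A/16$. Then $V/D\ge A/(16\log K)$, which gives (5). There are at most $2V$ constraints.

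For each constraint $f=\{u,v\}$, create unknowns $a_f,a'_f,y_{f,u},y_{f,v}$. Place $a_f$ and $a'_f$ consecutively. For each $v$, place the unknowns $y_{f,v}$ consecutively. Let $\Psi_0$ be the sum of

- the squared differences of consecutive unknowns $y_{f,v}$ with the same $v$;
- the terms $(a_f-y_{f,u})^2+(a'_f-a_f-y_{f,v})^2$;
- the number of violated conditions $y_{f,u}\in S_u$, $y_{f,v}\in S_v$, $a'_f\in S_f$.

This function is nonnegative, and it has a zero exactly when the system is satisfiable.

Apply the identity $(X-Y)^2=2X^2+2Y^2-(X+Y)^2$ with $(X,Y)=(a_f,y_{f,u})$ and with $(X,Y)=(a'_f-a_f,y_{f,v})$. This gives the form (2). Every unknown has a quadratic term with coefficient at least 2, and an indicator has second differences at least $-2$, so the one-variable terms are convex. After each $a_f$ is split, we have $k\le4V$, $|T_i|\le3$ and $T\le10V$. The program fits because $B\ge4$. ■

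### D. The Implications for Design Complexity

*Theorem 2:* Assume ETH. There is an absolute constant $c>0$ such that the following holds for both types of code and every fixed rate vector with $M\ge2$ and $\rho\ge2$. If a deterministic algorithm finds an optimal quantizer in $O(N^\gamma)$ bit operations whenever the symbols and probabilities are rationals of $O(\log N)$ bits, then

$$\gamma\ge c\,\frac{K}{2^\rho}\cdot\frac{\rho^2}{\log K}.$$

This holds even for the single distribution $q$ fixed at the start of this section.

*Proof:* Writing the encoder takes $N$ steps, so $\gamma\ge1$. If $\rho\le13$ and $A\le16$, then $A\rho^2/\log K\le208$, and the claim holds for $c\le1/208$.

Otherwise, take a $\nu$-vertex graph of maximum degree 4, and apply Lemmas 4, 5 and 3 in turn. The resulting source has

$$N=\Theta(n^3)=O(2^{33D\nu/V})$$

symbols and is constructed in time $N\nu^{O(1)}$. After the weights are normalized, its symbols and probabilities have $O(\log N)$ bits.

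From an optimal encoder we compute $J^\star$ exactly, in time $N\nu^{O(1)}$. The graph is 3-colorable exactly when $J^\star<J_2+\zeta^2/2$. We have thus decided 3-colorability in time $2^{33\gamma D\nu/V}\nu^{O(1)}$. Fact 2 forces $\gamma\ge\delta V/(33D)$, and (5) completes the proof. ■

For a given type of code and rate vector, let $\gamma^\star$ be the infimum of those $\gamma$ for which optimal design takes $O(S^\gamma)$ bit operations on all rational inputs of length $S$.

*Corollary 1:* Assume ETH and $\rho\ge2$. There are absolute constants $c,c'>0$ such that

$$c\,\frac{A\rho^2}{\log K}\le\gamma^\star\le4\rho L+c'.$$

For fixed $M$, it follows that $\gamma^\star=\Theta(\rho K/2^\rho)$ whenever $\rho$ is at least a fixed fraction of $\log K$. In particular, at equal rates $R\ge2$, both types of code have

$$\gamma^\star=\Theta\big(R\,2^{(M-1)R}\big),$$

with constants that depend only on $M$.

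*Proof:* The upper bound follows from Theorem 1, since $N\le S$ and each operation is on $O(S)$-bit numbers. The lower bound follows from Theorem 2, whose instances have $S=O(N\log N)$. The remaining statements use $A\le L\le2^MA$. ■

## VI. Conclusions

Under squared error, globally optimal fixed-rate multiple description and multiresolution scalar quantizers can be designed in $O(N^{4\rho L})$ operations. Under ETH, the order of this exponent cannot be improved for a fixed number of descriptions of equal rate $R\ge2$.

The results concern worst-case growth in $N$, and the constants depend heavily on the rates. The lower bound does not cover $\rho=1$ or special loss models such as independent, identically distributed erasures. For very unequal rates and fixed $M$, a factor of order $(\log K)/\rho$ separates the two bounds.
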